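# A critical dependence level for the separation principle over Markov sensing and actuation links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Separation principles for wireless networked control treat the sensing link and the actuation link as independent. We ask what remains when each link keeps its exact Markov law but their joint law is unknown. We consider links with positive transition probabilities, Gaussian noise that excites every state, and unstable plants that are mean square stabilizable and detectable. Dependence is measured by a level $r\in[0,1]$, where $r=0$ means independence and $r=1$ allows every joint law. We identify a critical level $r_*$. For $r<r_*$, one linear controller keeps the state bounded in mean square under all joint laws of level $r$. For $r>r_*$, if the plant has no eigenvalue on the unit circle, one stationary ergodic joint law of level $r$ defeats every causal controller. The value $r_*$ is determined by two families of invariant subspaces, one for each link. It has a closed form for fully actuated and fully measured plants. In general it cannot be deduced from the control and filtering problems taken separately.

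## I. INTRODUCTION

In a wireless networked control system, measurements and commands travel over two lossy links. When transmissions are acknowledged, estimation and control can be designed separately. For Bernoulli losses this is shown in [4]. Impicciatore, Zacchia Lun, Pepe and D'Innocenzo [1], [2], building on [3], obtain a separation principle for finite-state Markov channels whose actuation mode is observed with one step of delay. Their closed loop is block triangular, each diagonal block is driven by one link, and mean square stability is checked block by block.

These results treat the links as independent. However, nearby links share obstacles [5], while a channel model describes one link at a time. The closest work that we know of on this issue is [6]. It assumes that the two links together form a known finite Markov chain, and gives sufficient stability conditions for a particular controller. We ask a different question: *if each link has exactly its nominal law, how much dependence between them can the loop tolerate?*

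Dependence matters because estimation error builds up while measurements are lost, and is then amplified while commands are lost. A joint law can place these episodes one after the other without changing the statistics of either link.

Our main contribution, Theorem 1, gives the critical level of dependence under the assumptions of Section II. Its converse part excludes eigenvalues on the unit circle, and covers nonlinear controllers that know the joint law. The main difficulty lies there, since dependence also helps the controller to predict actuation losses. We overcome it by constructing rare loss patterns that remain harmful even when their onset is announced (Lemma 1). We also give a condition under which the controller of [1] tolerates a given level, and show that it reaches the critical level for fully actuated and fully measured plants.

Our measure of dependence is the hypercontractivity of Nelson [7] and Ahlswede and Gács [8]. The relation between moments of the state and error exponents is familiar from [9]. The sensing exponents come from the eigenvalue cycles of Park and Sahai [10] and Marelli et al. [11], who determine when the expected Kalman covariance is bounded. We use a directional, higher-moment form of their criterion as a tool, and include a proof.

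Section II presents the model. Sections III and IV treat each link alone, and Section V combines them. Examples and conclusions follow in Sections VI and VII. Proofs are collected in the Appendix.

### A. Notation and preliminaries

Matrices are real. An apostrophe denotes transposition, $\rho(\cdot)$ the spectral radius, and $(\cdot)^+$ the pseudoinverse. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, and $\|f\|_p=(\mathbb E|f|^p)^{1/p}$. The constant $C>0$ may change from line to line. For $A\in\mathbb R^{n\times n}$, let $\mathcal E_\lambda$ be the real spectral subspace of the eigenvalues of modulus $\lambda$, and let $\mathcal E_{<1}=\sum_{\lambda<1}\mathcal E_\lambda$.

We use three known results.

- **Nelson [7].** Let $\zeta,\xi$ be jointly Gaussian families. Suppose that the correlation between any linear combination of $\zeta$ and any linear combination of $\xi$ is at most $r$. Then $\mathbb E[f(\zeta)g(\xi)]\le\|f\|_p\|g\|_q$ whenever $p,q>1$ and $(p-1)(q-1)\ge r^2$.
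- **Schmidt [12].** Consider a nonzero complex linear recurrence sequence of order at most $n$ with nonzero characteristic roots. If no ratio of distinct roots is a root of unity, it has at most $Z$ zeros, where $Z$ depends only on $n$.
- **Sion [13].** If a continuous function is convex in $u\in\mathbb R^N$ and linear in $\mu$, and $\mu$ ranges over a compact convex set, then $\max_\mu\inf_u=\inf_u\max_\mu$.

## II. NETWORKED CONTROL SYSTEM MODEL

As in [1], the plant is
$$x_{k+1}=Ax_k+\nu_kBu_k+Gw_k,\qquad y_k=\gamma_k(Lx_k+Hw_k),\tag{1}$$
with $x_k\in\mathbb R^n$. We take $\rho(A)>1$. The binary variables $\nu_k$ and $\gamma_k$ indicate delivery on the actuation and sensing links.

The modes $\theta_k$ and $\eta_k$ of the links are finite Markov chains with transition matrices $P$ and $Q$. In mode $i$, a packet is delivered with probability $\hat\nu_i$ or $\hat\gamma_i$, respectively. Thus
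$$a_k=(\nu_k,\theta_k),\qquad s_k=(\gamma_k,\eta_k),\qquad k\in\mathbb Z,$$
are Markov chains, which we take to be stationary. A *controller* chooses $u_k$ as any measurable function of $(y_l,a_l,s_l)_{0\le l<k}$. This is the information set of [1].

For mode-dependent gains $F$ and $M$, define the time-ordered products
$$\Phi_{k,j}=\prod_{l=j}^{k-1}(A+\nu_lBF_{\theta_{l-1}}),\qquad \Psi_{k,j}=\prod_{l=j}^{k-1}(A+\gamma_lM_{\eta_l}L).$$

The following assumptions hold throughout.

**(A1)** The vectors $x_0,w_0,w_1,\dots$ are independent, centered, Gaussian, and independent of the pair $(a,s)$. Moreover $\mathbb E w_kw_k'=I$, $GH'=0$, $GG'\succ0$ and $HH'\succ0$.

**(A2)** All entries of $P$ and $Q$ are positive. On each link, both loss and delivery have positive probability.

**(A3)** There are gains with $\mathbb E\|\Phi_{k,0}\|^2\to0$ and $\mathbb E\|\Psi_{k,0}\|^2\to0$.

Assumption (A3) is the stabilizability and detectability hypothesis of [1, Theorem 3].

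For either link, let $\mathbb P_i$ be its law from time $0$ on, given mode $i$ at time $-1$. By (A2), there is $\kappa>0$ such that, on the future of that link,
$$\kappa\,\mathbb P\le\mathbb P_i\le\kappa^{-1}\mathbb P.\tag{2}$$

Set
$$\alpha_F=\sup\{p:\mathbb E\|\Phi_{k,0}\|^{2p}\to0\},\qquad \beta_M=\sup\{q:\mathbb E\|\Psi_{k,0}\|^{2q}\to0\}.$$
The sequence $\max_i\mathbb E_i\|\Phi_{k,0}\|^{2p}$ is submultiplicative in $k$, and each term is continuous in $p$. Hence convergence to zero is exponential and persists when $p$ is slightly increased. The same holds for $\Psi$. So the gains in (A3) have $\alpha_F,\beta_M>1$.

**Definition 1.** A *coupling* is a joint law of $(a,s)$ with the prescribed marginals. It has *level* $r\in[0,1]$ if, for all nonnegative functions $f,g$ of the entire paths,
$$\mathbb E[f(a)g(s)]\le\|f\|_p\|g\|_q\quad\text{whenever } p,q>1,\ (p-1)(q-1)\ge r^2.\tag{3}$$

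These classes grow with $r$. Level $0$ is independence, and every coupling has level $1$ by Hölder's inequality. For intermediate levels, suppose that the links are functions of two Gaussian processes, such as shadowing processes, and of independent private randomness. If the Gaussian processes have correlation at most $r$ in the sense of Section I-A, then Nelson's and Jensen's inequalities give (3).

## III. THE ACTUATION LINK

Let $\mathbb A$ be the set of values that $a_k$ takes with positive probability. A *plan* is a sequence of inputs $u_k=u_k(a_0,\dots,a_{k-1})$ for the noiseless system
$$z_{k+1}=Az_k+\nu_kBu_k.\tag{4}$$

**Definition 2.** For $p\ge1$, let $\mathcal V_p$ be the set of initial states $z_0$ for which some plan makes $\mathbb E|z_k|^{2p}$ decay exponentially. The *actuation exponent* of a subspace $\mathcal K$ is
$$\alpha(\mathcal K)=\sup\{p\ge1:\mathcal K\subseteq\mathcal V_p\}.$$

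By superposition, $\mathcal V_p$ is a subspace. It contains $\mathcal E_{<1}$ and shrinks as $p$ grows. By (2), every state reached by such a plan also lies in $\mathcal V_p$. Considering a loss at time $0$ gives $A\mathcal V_p\subseteq\mathcal V_p$. By (A3), $\mathcal V_p=\mathbb R^n$ for some $p>1$.

The next lemma extracts from the link a component $\mu$ of small probability $\delta$. This component is harmful even to a plan designed for it.

**Lemma 1.** *Suppose that $A$ has no eigenvalue of modulus one. Let $1\le p_0<p$ and $v\notin\mathcal V_{p_0}$. There is $C$ such that, for every sufficiently small $\delta>0$, there are an integer $1\le h\le C\log(1/\delta)$ and a probability law $\mu$ on $\mathbb A^h$ with the following properties. First, $\delta\mu\le\mathbb P_i$ on $\mathbb A^h$ for every $i$. Second, every plan started at $z_0=v$ satisfies*
$$\mathbb E_\mu\sum_{k=0}^h|z_k|^2\ge C^{-1}\delta^{-1/p}.$$

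*Proof:* Appendix A.

## IV. THE SENSING LINK

Choose an integer $d\ge1$ such that any two nonzero eigenvalues of $A$ whose ratio is a root of unity have equal $d$-th powers. For $J\subseteq\{0,\dots,d-1\}$, define
$$\mathcal K_J=\{z:LA^kz=0\text{ for all }k\ge0\text{ with }k\bmod d\in J\},\qquad\mathcal K_{J,\lambda}=\mathcal K_J\cap\mathcal E_\lambda.$$
The space $\mathcal K_J$ is $A^d$-invariant, so it is the direct sum of the $\mathcal K_{J,\lambda}$.

Let $S_{J,m}$ be the event that $\gamma_k=0$ for all $0\le k<m$ with $k\bmod d\notin J$. On this event, states in $\mathcal K_J$ remain invisible for $m$ steps. Put $\Lambda_j=I$ for $j\in J$ and $\Lambda_j=\operatorname{diag}(1-\hat\gamma_i)$ otherwise, and set
$$\phi_J=\rho(Q\Lambda_0\cdots Q\Lambda_{d-1})^{1/d}.$$
By (A2), this product has a positive Perron vector. Therefore
$$C^{-1}\phi_J^m\le\mathbb P_i(S_{J,m})\le C\phi_J^m.\tag{5}$$
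Cyclic shifts of $J$ leave $\phi_J$ unchanged.

On $S_{J,m}$ we have $\Psi_{m,0}z=A^mz$ for $z\in\mathcal K_J$. Hence (A3) gives
$$\lambda^2\phi_J<1\quad\text{whenever }\mathcal K_{J,\lambda}\ne\{0\}.\tag{6}$$

**Definition 3.** A pair $(J,\lambda)$ is *active* if $\lambda>1$ and $\mathcal K_{J,\lambda}\neq\{0\}$. Its *sensing exponent* is
$$\beta_{J,\lambda}=\frac{\log(1/\phi_J)}{2\log\lambda}.$$
For $q\ge1$, let $\mathcal S_q$ be the sum of the spaces $\mathcal K_{J,\lambda}$ over active pairs with $\beta_{J,\lambda}\le q$.

The space $\mathcal S_q$ is $A$-invariant, because applying $A$ shifts $J$ cyclically. By (6), all sensing exponents exceed one, so $\mathcal S_1=\{0\}$.

Let $\hat x_k$ be the Kalman predictor, conditional on the link paths, and let $\Sigma_k$ be its error covariance. Under every coupling, $\Sigma_k$ is the same function of $\gamma_0,\dots,\gamma_{k-1}$.

**Lemma 2.** *If $q\ge1$ and $c\perp\mathcal S_q$, then $\sup_k\|c'\Sigma_kc\|_q<\infty$.*

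*Proof:* Appendix B.

## V. THE SEPARATION PRINCIPLE

Define the *critical level* $r_*>0$ by
$$r_*^2=\min_{(J,\lambda)\text{ active}}\big(\alpha(\mathcal K_{J,\lambda})-1\big)\big(\beta_{J,\lambda}-1\big).\tag{7}$$
Equivalently,
$$r_*^2=\inf\{(p-1)(q-1):p,q>1,\ \mathcal S_q\not\subseteq\mathcal V_p\}.$$
Thus $r_*$ is large when the directions that are hard to estimate are easy to control. It may exceed one.

**Theorem 1.** *Assume (A1)–(A3), and let $r\in[0,1]$.*

*(a) If $r<r_*$, there is one controller, linear in the measurements, for which $\mathbb E|x_k|^2$ is bounded uniformly over $k$ and over all couplings of level $r$.*

*(b) If $r>r_*$ and $A$ has no eigenvalue of modulus one, there is one stationary ergodic coupling of level $r$ under which every controller satisfies*
$$\lim_{T\to\infty}\frac1T\sum_{k<T}\mathbb E|x_k|^2=\infty.$$

*Proof:* Appendices C and D.

The controller in part (a) has growing memory. We next consider the observer-based controller of [1],
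$$\tilde x_{k+1}=A\tilde x_k+\nu_kBu_k-M_{\eta_k}(y_k-\gamma_kL\tilde x_k),\qquad u_k=F_{\theta_{k-1}}\tilde x_k,\qquad\tilde x_0=0.\tag{8}$$

**Proposition 1.** *Let $F,M$ be as in (A3). If $(\alpha_F-1)(\beta_M-1)>r^2$, then (8) keeps $\mathbb E|x_k|^2$ bounded uniformly over $k$ and over all couplings of level $r$. In particular, if $\mathbb E\|\Phi_{k,0}\|^4\to0$ and $\mathbb E\|\Psi_{k,0}\|^4\to0$, this holds over all couplings.*

*Proof:* Appendix E.

Formula (7) simplifies in two cases. Define the burst exponents
$$I_a=-\log\rho\big(P\operatorname{diag}(1-\hat\nu_i)\big),\qquad I_s=-\log\rho\big(Q\operatorname{diag}(1-\hat\gamma_i)\big).$$

**Corollary 1.** *(i) If $B$ and $L$ both have rank $n$, then*
$$r_*^2=\left(\frac{I_a}{2\log\rho(A)}-1\right)\left(\frac{I_s}{2\log\rho(A)}-1\right).$$
*In this case, Theorem 1(a) is achieved by (8) with the constant gains $F=-B^+A$ and $M=-AL^+$.*

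*(ii) If the plant has a single input, then $r_*^2=(\alpha(\mathbb R^n)-1)(\min\beta_{J,\lambda}-1)$, the minimum being over active pairs.*

*Proof:* Appendix E.

**Remark 1.** In case (i), assumption (A3) reads $2\log\rho(A)<\min\{I_a,I_s\}$. The condition $r_*>1$, which covers arbitrary dependence, reads
$$2\log\rho(A)<\left(I_a^{-1}+I_s^{-1}\right)^{-1}.$$
For two links of equal quality, the admissible growth exponent is halved.

**Remark 2.** The instability in Theorem 1(b) cannot occur if $(a,s)$ is a function of a stationary finite Markov chain. Conditioning on the state of that chain at time $j$ gives $\mathbb E[f(a_{\ge j})g(s_{<j})]\le C\,\mathbb Ef\,\mathbb Eg$. The proof of Proposition 1 then works with $p=q=1$. The resulting bound is not uniform over such models, as the first example below shows.

## VI. NUMERICAL EXAMPLES

In both examples, each link taken alone has independent losses with probability $\varepsilon$.

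**A scalar plant.** Let $A=2$ and $B=L=1$. Assumption (A3) holds for $\varepsilon<1/4$, and Corollary 1 gives $r_*=\log_4(1/\varepsilon)-1$. Thus $r_*=1/2$ at $\varepsilon=1/8$, and every coupling is tolerated when $\varepsilon<1/16$.

The value $1/16$ can be seen directly. Suppose that an obstacle reaches the actuation link $\ell$ steps after the sensing link, so that $\nu_k=\gamma_{k-\ell}$. With probability $\varepsilon^\ell$, a disturbance is unseen for $\ell$ steps and then uncorrected for $\ell$ more. Every controller therefore has
$$\mathbb E|x_k|^2\ge(16\varepsilon)^\ell\,GG'\qquad(k>2\ell).$$

**Two plants that separate tests cannot distinguish.** Let $\varepsilon=2^{-7}$, $A_0=\operatorname{diag}(2,-2)$ and $b=(1,1)'$. Take
$$A=A_0\oplus A_0,\qquad B=b\oplus I_2,\qquad L^{\rm I}=b'\oplus I_2,\qquad L^{\rm II}=I_2\oplus b'.$$
The two plants have the same pair $(A,B)$. Their pairs $(A,L)$ differ only by an exchange of the blocks.

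In the basis $b,(1,-1)'$, the first block evolves as $(z_1,z_2)\mapsto(2z_2+\nu u,\,2z_1)$. Each initial coordinate can be cancelled only at every second step. Hence $\mathcal V_p=\mathbb R^4$ for $p<7/4$, $\mathcal V_p$ is the second block for $7/4\le p<7/2$, and $\mathcal V_p=\{0\}$ for $p\ge7/2$. The cancelling gains and their duals verify (A3).

Here $d=2$. For $J=\{0\}$ and $J=\{1\}$, the space $\mathcal K_J$ is a line in the block that has a single output. We obtain:

| | $(\alpha,\beta)$ for $J=\emptyset$ | $(\alpha,\beta)$ for $J=\{0\},\{1\}$ | $r_*$ |
|---|---|---|---|
| Plant I | $(7/4,\ 7/2)$ | $(7/4,\ 7/4)$ | $3/4$ |
| Plant II | $(7/4,\ 7/2)$ | $(7/2,\ 7/4)$ | $\sqrt{15/8}>1$ |

One controller stabilizes Plant II under all couplings, whereas one coupling makes Plant I unstabilizable. Consequently, no coordinate-free test on $(A,B)$, combined with one on $(A,L)$, decides stabilizability under unknown dependence.

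## VII. CONCLUSION

Under (A1)–(A3), and without eigenvalues on the unit circle, (7) is the threshold of dependence that output feedback can tolerate. The two links are still analysed separately, but their subspaces $\mathcal S_q$ and $\mathcal V_p$ must then be compared. We have not settled the case $r=r_*$, the converse with eigenvalues on the unit circle, or channels with zero transition probabilities. The sensing exponents are explicit, while we have no closed form for the actuation exponents of a general plant.

## APPENDIX

### A. Proof of Lemma 1

Write $\mathcal V=\mathcal V_{p_0}$, and let $\Pi$ be the orthogonal projector onto $\mathcal V^\perp$. Since $\mathcal V$ is invariant, $\bar z_k=\Pi z_k$ obeys (4) with $\bar A=\Pi A|_{\mathcal V^\perp}$ and $\bar B=\Pi B$. All eigenvalues of $\bar A$ have modulus greater than one, because $\mathcal V\supseteq\mathcal E_{<1}$. For this quotient system we may take all inputs orthogonal to $\ker\bar B$.

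**Step 1: no plan drives a nonzero $\bar z_0$ to zero exponentially in $L^{2p_0}$.**

Suppose that one does. Then $\nu_k\bar Bu_k$ decays exponentially in $L^{2p_0}$. Conditional delivery probabilities are bounded below, so $u_k$ does too. Hence so does
$$f_{k+1}=A\bar z_k+\nu_kBu_k-\bar z_{k+1}\in\mathcal V.$$

Choose decaying plans for a basis of $\mathcal V$ and extend them linearly. Let $T_l(a_0,\dots,a_{l-1})$ be the resulting map from initial state to state at time $l$. Start (4) at $\bar z_0$, apply $u$, and at each time $j\ge1$ superpose the plan for $f_j$. By induction,
$$z_k=\bar z_k+\sum_{j=1}^kT_{k-j}(a_j,\dots,a_{k-1})f_j.$$
The vector $f_j$ depends only on $a_0,\dots,a_{j-1}$. By (2) and Minkowski's inequality, $z_k$ decays exponentially in $L^{2p_0}$. Thus $\bar z_0\in\mathcal V\cap\mathcal V^\perp=\{0\}$, a contradiction.

**Step 2: a value function that diverges.**

In the spirit of extremal norms for switched systems, define $W_0(z,i)=|z|^{2p}$ on $\mathcal V^\perp$ and
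$$W_{m+1}(z,i)=\max\Big\{|z|^{2p},\ \min_u\mathbb E_iW_m(\bar Az+\nu_0\bar Bu,\theta_0)\Big\}.\tag{9}$$
These functions are continuous, convex, even, homogeneous of degree $2p$, and nondecreasing in $m$. The minimum is attained by coercivity on $(\ker\bar B)^\perp$. Let $W=\lim_mW_m$. We claim that $W(z,i)=\infty$ for all $z\ne0$ and all $i$.

Suppose not. For each $i$, the set where $W(\cdot,i)$ is finite is a subspace, on which
$$|z|^{2p}\le W(z,i)\le C_1|z|^{2p}.\tag{10}$$
For $z$ in that subspace, the sets
$$\{u\perp\ker\bar B:\ \mathbb E_iW_m(\bar Az+\nu_0\bar Bu,\theta_0)\le W(z,i)\}$$
are nonempty, compact and decreasing in $m$. Choose an input in their intersection, and use these choices as a feedback from a nonzero state with $W(\bar z_0,i)<\infty$. By monotone convergence, $U_k=W(\bar z_k,\theta_{k-1})$ is a finite supermartingale under $\mathbb P_i$.

Choose $l$ such that $|\bar A^lz|^{2p}\ge2C_1|z|^{2p}$ for all $z$. The next $l$ packets are all lost with conditional probability at least some $\delta_0>0$. In that case $U_{k+l}\ge2U_k$, by (10).

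Put $\vartheta=p_0/p$ and $c_0=1+\vartheta-2^\vartheta>0$. Concavity gives
$$y^\vartheta\le1+\vartheta(y-1)-c_0\mathbf 1_{\{y\ge2\}}\qquad(y\ge0).$$
Apply this to $U_{k+l}/U_k$, noting that $U$ stays at zero once it vanishes. We obtain
$$\mathbb E_iU_{k+l}^\vartheta\le(1-c_0\delta_0)\,\mathbb E_iU_k^\vartheta.$$
By (10) and (2), $\mathbb E|\bar z_k|^{2p_0}$ decays exponentially. This contradicts Step 1 and proves the claim.

By compactness of the unit sphere, there is $m$ with $W_m(z,i)\ge2|z|^{2p}$ for all $z$ and $i$.

**Step 3: every plan has large excursions.**

Fix a plan, an initial mode $i$, and $\bar z_0\ne0$. Induction in (9) gives a stopping time $\tau\le m$ with
$$\mathbb E_i|\bar z_\tau|^{2p}\ge W_m(\bar z_0,i)\ge2|\bar z_0|^{2p}.$$
Choose $K$ so that every word in $\mathbb A^m$ has probability at least $2/K$ under every $\mathbb P_i$. Then
$$\mathbb E_i\min\{K,\ |\bar z_\tau|^{2p}/|\bar z_0|^{2p}\}\ge2.$$
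Indeed, either the truncation is inactive, or a single word already contributes $2$.

Repeat the construction from time $\tau$. This gives stopping times $\tau_j\le jm$. Let $N_j$ be the product of the first $j$ truncated ratios, kept at zero once it vanishes. Then $2^{-j}N_j$ is a submartingale, and
$$N_0=1,\qquad N_{j+1}\le KN_j,\qquad N_j\le|\bar z_{\tau_j}|^{2p}/|\bar z_0|^{2p}.$$

For $R>1$, put $j_R=\lceil\log_2(2R)\rceil$. Stop when $N_j$ first reaches $R$, or at $j_R$ if that is earlier. Optional stopping gives
$$1\le KR\ \mathbb P_i\big(\max_{j\le j_R}N_j\ge R\big)+\tfrac12.$$
Averaging over $i$, every plan satisfies
$$\mathbb P\Big(\max_{k\le mj_R}|\bar z_k|^{2}\ge R^{1/p}|\bar z_0|^{2}\Big)\ge\frac1{2KR}.\tag{11}$$

**Step 4: one law works against all plans.**

Take $\bar z_0=\Pi v\neq0$, $R=\kappa/(2K\delta)$ and $h=mj_R$. Let $\mathcal M$ be the compact convex set of laws $\mu$ on $\mathbb A^h$ with $\delta\mu\le\kappa\mathbb P$.

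For each plan, $\mathbb P$ conditioned on the event in (11) belongs to $\mathcal M$. Hence
$$\inf_{\text{plans}}\ \max_{\mu\in\mathcal M}\ \mathbb E_\mu\sum_{k=0}^h|z_k|^2\ge R^{1/p}|\Pi v|^2.$$
Plans of length $h$ form a finite-dimensional space. The cost is convex in the plan and linear in $\mu$. Sion's theorem gives one $\mu\in\mathcal M$ for which the bound holds against all plans. Finally, $\delta\mu\le\mathbb P_i$ by (2). ∎

### B. Proof of Lemma 2

Since $\Sigma_k$ does not depend on the inputs, set them to zero. Let $\Pi$ be the orthogonal projector onto $\mathcal S_q^\perp$, so that $\Pi A=\Pi A\Pi$. Put $\sigma_k^2=\operatorname{tr}(\Pi\Sigma_k\Pi)$. It suffices to bound $\|\sigma_k\|_{2q}$.

For a window of length $m$ starting at $k$, define
$$D=\{0\le l<m:\gamma_{k+l}=1\},\qquad\mathcal N=\bigcap_{l\in D}\ker LA^l.$$
Let $\Pi_1$ be the orthogonal projector onto $\Pi\mathcal N$, and put $\Pi_2=\Pi-\Pi_1$.

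The map $\Pi_2$ vanishes on $\mathcal N$, so it factors through $(LA^l)_{l\in D}$. The delivered measurements therefore give an estimate of $\Pi_2x_k$ whose mean square error is bounded in terms of $m$ alone. Estimate $\Pi_1x_k$ by $\Pi_1\hat x_k$, and propagate the sum by $\Pi A^m$. The Kalman predictor is at least as accurate, so
$$\sigma_{k+m}\le\Gamma\sigma_k+C_m,\qquad\Gamma=\|\Pi A^m\Pi_1\|.\tag{12}$$

Let $J(D)$ be the set of residues modulo $d$ that occur more than $Z+n$ times in $D$, and suppose that $J(D)=J$. Take $z\in\mathcal N$, and let $z_1$ be $z$ with its $\mathcal E_0$ component removed. Then $A^lz=A^lz_1$ for $l\ge n$. For $j\in J$, each coordinate of $t\mapsto LA^{j+dt}z_1$ thus has more than $Z$ zeros. By Schmidt's theorem and the choice of $d$, it vanishes identically. Hence $\mathcal N\subseteq\mathcal E_0+\mathcal K_J$.

By (6), every nonzero $\mathcal K_{J,\lambda}$ with $\lambda^{2q}\phi_J\ge1$ has $\lambda>1$, and so lies in $\mathcal S_q$. Let $\lambda_J$ be the largest remaining modulus in $\mathcal K_J$, or zero if there is none. Then $\lambda_J^{2q}\phi_J<1$, and $\Gamma\le Cm^n\lambda_J^m$ for $m\ge n$.

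When $J(D)=J$, at most $d(Z+n)$ deliveries occur at residues outside $J$. Choose their positions and apply (5) to the intervals between them. Conditionally on $s_{<k}$, this event has probability at most $Cm^{d(Z+n)}\phi_J^m$. Therefore
$$\mathbb E[\Gamma^{2q}\mid s_{<k}]\le Cm^{2qn+d(Z+n)}\sum_J(\lambda_J^{2q}\phi_J)^m,$$
which tends to zero as $m\to\infty$.

For a fixed large $m$, (12) gives $\|\sigma_{k+m}\|_{2q}\le\frac12\|\sigma_k\|_{2q}+C_m$. The first $m$ values of $\sigma_k$ are bounded, and the lemma follows. ∎

### C. Proof of Theorem 1(a)

List the spaces of the active pairs as $\mathcal K^1,\mathcal K^2,\dots$, with sensing exponents $\beta_1\le\beta_2\le\cdots$. Take a basis of $\mathcal K^1$, extend it by vectors of $\mathcal K^2$ to a basis of $\mathcal K^1+\mathcal K^2$, and continue. Finally, complete it to a basis $v_1,\dots,v_n$ of $\mathbb R^n$. Let $c_1,\dots,c_n$ be the dual basis.

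If $v_i$ was added from $\mathcal K^l$, then $v_i\in\mathcal V_p$ for $p<\alpha(\mathcal K^l)$, and $c_i\perp\mathcal S_q$ for $q<\beta_l$. If it was added in the final completion, then $v_i\in\mathcal V_p$ for some $p>1$, and $c_i\perp\mathcal S_q$ for every $q$. Since $r<r_*$, we can choose $p_i,q_i>1$ with
$$v_i\in\mathcal V_{p_i},\qquad c_i\perp\mathcal S_{q_i},\qquad(p_i-1)(q_i-1)\ge r^2.$$
Let $u^i$ be a plan from $v_i$ whose trajectory $z^i$ decays exponentially in $L^{2p_i}$.

The Kalman predictor obeys $\hat x_0=0$ and $\hat x_{k+1}=A\hat x_k+\nu_kBu_k+\iota_k$, where
$$\iota_k=\gamma_kA\Sigma_kL'(L\Sigma_kL'+HH')^{-1}(y_k-L\hat x_k).$$
Given both link paths, the $\iota_k$ are independent and centered, with covariances at most $A\Sigma_kA'$. Apply the controller
$$u_k=\sum_{j<k}\sum_{i=1}^n(c_i'\iota_j)\,u^i_{k-j-1}(a_{j+1},\dots,a_{k-1}).$$
It uses only the permitted information and does not depend on the coupling. By superposition,
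$$\hat x_k=\sum_{j<k}\sum_{i=1}^n(c_i'\iota_j)\,z^i_{k-j-1}(a_{j+1},\dots,a_{k-1}).$$

Conditional orthogonality in $j$, followed by (3), gives
$$\mathbb E|\hat x_k|^2\le n\sum_{i,j}\mathbb E\big[|z^i_{k-j-1}|^2\,c_i'A\Sigma_jA'c_i\big]\le n\sum_{i,j}\|z^i_{k-j-1}\|_{2p_i}^2\,\|c_i'A\Sigma_jA'c_i\|_{q_i}.$$
The first factor decays exponentially in $k-j$. The second is bounded by Lemma 2, since invariance gives $A'c_i\perp\mathcal S_{q_i}$.

Also, $\mathbb E|x_k-\hat x_k|^2=\mathbb E\operatorname{tr}\Sigma_k$ is bounded by Lemma 2, since $\mathcal S_1=\{0\}$. All these bounds involve only the marginal laws. ∎

### D. Proof of Theorem 1(b)

The classes in Definition 1 are nested, so we may assume $r_*<r<1$. Take a pair $(J,\lambda)$ attaining (7), and write $\mathcal K=\mathcal K_{J,\lambda}$. Choose
$$p>p_0>\alpha(\mathcal K),\qquad q>\beta_{J,\lambda},\qquad(p-1)(q-1)<r^2,$$
and a vector $v\in\mathcal K\setminus\mathcal V_{p_0}$.

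**Step 1: two correlated rare events.**

Let $(\xi,\zeta)$ be centered Gaussian with covariance $\Omega=\begin{pmatrix}1&r\\r&1\end{pmatrix}$. The matrix $\operatorname{diag}(q,p)-\Omega$ has negative determinant. Hence $\operatorname{diag}(1/q,1/p)\not\preceq\Omega^{-1}$, and there are $t_1,t_2$ with
$$\Delta:=\frac{t_1^2}q+\frac{t_2^2}p-\Theta>0,\qquad\Theta:=\frac{t_1^2+t_2^2-2rt_1t_2}{1-r^2}.$$
After taking absolute values, perturbing and rescaling, we may assume $t_1,t_2>0$ and $t_1^2=\log(1/\phi_J)$.

For large multiples $m$ of $d$, put
$$\epsilon_m=\mathbb P(\xi>t_1\sqrt{2m}),\qquad\delta_m=\mathbb P(\zeta>t_2\sqrt{2m}).$$
Gaussian tail bounds give $\epsilon_m=o(\phi_J^m)$, $\delta_m\le e^{-t_2^2m}$ and $\log(1/\delta_m)=O(m)$. Integrating the density over a unit square shows that both thresholds are exceeded with probability at least $e^{-m\Theta-o(m)}$.

By (5), $\epsilon_m\le\mathbb P_i(S_{J,m})$ for all $i$ once $m$ is large. Lemma 1 with $\delta=\delta_m$ supplies a law $\mu_m$ and a horizon $h_m=O(m)$. We use only such large $m$ below.

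**Step 2: the coupling.**

A *block of type $m$* has a first phase of $m$ steps and a second phase of $h_m$ steps. Tile $\mathbb Z$ by a stationary renewal sequence of blocks, whose independent types have probabilities proportional to $m^{-3}$. The mean block length is finite, so this tiling exists and is ergodic.

Independently, attach to each time a copy of $(\xi,\zeta)$ and private uniform variables for each link, all independent over time. Each block uses the Gaussian pair attached to its first time. Generate the links as follows, where $i$ is the mode of the relevant link just before the phase.

- *Sensing link, first phase.* If $\xi>t_1\sqrt{2m}$, draw the whole word from $\mathbb P_i(\cdot\mid S_{J,m})$. Otherwise, draw it from $[\mathbb P_i-\epsilon_m\mathbb P_i(\cdot\mid S_{J,m})]/(1-\epsilon_m)$.
- *Actuation link, second phase.* If $\zeta>t_2\sqrt{2m}$, draw the whole word from $\mu_m$. Otherwise, draw it from $[\mathbb P_i-\delta_m\mu_m]/(1-\delta_m)$.
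- *The other phase of each link.* Make ordinary Markov transitions. Arrange that the next mode is $1$, whatever the previous mode, when the driving uniform is below the smallest entry of $P$ and $Q$.

By Step 1, all the displayed laws are nonnegative. Resets to mode $1$ occur arbitrarily far in the past, almost surely. Each link is therefore a well-defined function of the tiling and of its own driving variables, and the construction commutes with time shifts. The pair is a factor of the product of an ergodic process and an i.i.d. process. It is thus stationary and ergodic.

Condition on the tiling. Given the past of its own link, each word has law $\mathbb P_i$. Each link is then a Markov chain on $\mathbb Z$ with the prescribed transitions, so by (A2) it has the prescribed stationary law. Nelson's inequality gives (3) conditionally on the tiling, with norms that do not depend on the tiling. Averaging shows that the coupling has level $r$.

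**Step 3: the cost of the second phase.**

Fix a controller. We may assume that every $\mathbb E|x_l|^2$ is finite, since otherwise the conclusion is immediate.

For $k>m$, let $\mathcal T$ be the event that the second phase of a block of type $m$ starts at $k$ and that both thresholds of this block are exceeded. Uniformly in $k$,
$$\mathbb P(\mathcal T)\ge C^{-1}m^{-3}e^{-m\Theta-o(m)}.\tag{13}$$

Given $\mathcal T$, the word $(a_k,\dots,a_{k+h_m-1})$ is drawn from $\mu_m$ by a fresh uniform variable. Thus the following three objects are conditionally independent: this word, the future noise $(w_l)_{l\ge k}$, and
$$\mathcal H=(a_{<k},\,s,\,x_0,\,w_0,\dots,w_{k-1}).$$

Fix $\mathcal H$, and average the states and the applied inputs over the future noise. For $\mu_m$-almost every word, this gives a trajectory of (4) under a plan started at $x_k$. The least squares problem
$$z_0'Xz_0=\min_{\text{plans}}\mathbb E_{\mu_m}\sum_{l=0}^{h_m}|z_l|^2$$
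defines a matrix $X\succeq0$. Jensen's inequality and Lemma 1 give
$$\mathbb E\Big[\sum_{l=0}^{h_m}|x_{k+l}|^2\,\Big|\,\mathcal T\Big]\ge\mathbb E[x_k'Xx_k\mid\mathcal T],\qquad v'Xv\ge C^{-1}e^{mt_2^2/p}.\tag{14}$$

**Step 4: the error left by the first phase.**

The map $A^d$ is invertible on $\mathcal K$, so there is $v_m\in\mathcal K$ with $A^mv_m=v$. It satisfies $|v_m|=\lambda^{-m}e^{o(m)}$. Put $g_m=G'(GG')^{-1}v_m$. Then $Gg_m=v_m$ and $Hg_m=0$. Since $2\log\lambda=t_1^2/\beta_{J,\lambda}>t_1^2/q$, we have
$$|g_m|^{-2}\ge e^{mt_1^2/q}\quad\text{for large }m.$$

Let $\chi$ be the coordinate of $w_{k-m-1}$ along $g_m/|g_m|$. It is standard Gaussian and independent of the links and of all other noise coordinates.

On $\mathcal T$, measurements in the first phase arrive only at times $k-m+l$ with $l\bmod d\in J$. At those times $LA^lv_m=0$. By induction, changing $\chi$ changes no measurement and no input before time $k$. Hence $x_k$ equals $\chi v/|g_m|$ plus a vector independent of $\chi$. It follows that
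$$\mathbb E[x_k'Xx_k\mid\mathcal T]\ge\frac{v'Xv}{|g_m|^2}\ge C^{-1}e^{m(t_1^2/q+t_2^2/p)}.\tag{15}$$

Combining (13)–(15), we obtain $\sum_{l=0}^{h_m}\mathbb E|x_{k+l}|^2\ge e^{m\Delta-o(m)}$ for all $k>m$. Therefore
$$\liminf_{T\to\infty}\frac1T\sum_{k<T}\mathbb E|x_k|^2\ge\frac{e^{m\Delta-o(m)}}{h_m+1}.$$
The coupling contains blocks of arbitrarily large type, so we may let $m\to\infty$. ∎

### E. Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* Choose $1<p<\alpha_F$ and $1<q<\beta_M$ with $(p-1)(q-1)\ge r^2$. The error $e_k=x_k-\tilde x_k$ satisfies
$$e_{k+1}=(A+\gamma_kM_{\eta_k}L)e_k+(G+\gamma_kM_{\eta_k}H)w_k.$$
Hence $g_j=\mathbb E[|e_j|^2\mid a,s]$ depends only on $s_{<j}$, and $g_j\le C\sum_{l\le j}\|\Psi_{j,l}\|^2$. In particular, $\sup_j\|g_j\|_q<\infty$. Moreover,
$$x_k=\Phi_{k,0}x_0+\sum_{j<k}\Phi_{k,j+1}(Gw_j-\nu_jBF_{\theta_{j-1}}e_j).$$
By (3), the second moment of the $j$-th summand is at most
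$$C\,\mathbb E\big[\|\Phi_{k,j+1}\|^2(1+g_j)\big]\le C\big(\mathbb E\|\Phi_{k,j+1}\|^{2p}\big)^{1/p}\|1+g_j\|_q.$$
This decays exponentially in $k-j$, and Minkowski's inequality gives the bound. For the last assertion, take $p=q=2$. ∎

*Proof of Corollary 1.* (i) Since $L$ is injective, every active pair has $J=\emptyset$. Its space is $\mathcal E_\lambda$ and its sensing exponent is $I_s/(2\log\lambda)$.

The first $k$ commands are all lost with probability of order $e^{-kI_a}$, and then $z_k=A^kz_0$ under every plan. The gain $-B^+A$ sends the state to zero at the first delivery. Thus $\alpha(\mathcal E_\lambda)=I_a/(2\log\lambda)$.

The minimum in (7) is therefore attained at $\lambda=\rho(A)$. For the stated gains, $\alpha_F$ and $\beta_M$ equal the two exponents at this $\lambda$, so Proposition 1 applies.

(ii) Suppose that $\mathcal V_p$ contains a vector outside $\mathcal E_{<1}$. Its plan applies a nonzero input $u_k$ after some history. Both possible successors, $Az_k$ and $Az_k+Bu_k$, lie in $\mathcal V_p$. Hence the single column $B$ lies in $\mathcal V_p$.

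By invariance, $\mathcal V_p$ contains the reachable subspace as well as $\mathcal E_{<1}$. Assumption (A3) makes $(A,B)$ stabilizable, so $\mathcal V_p=\mathbb R^n$. It follows that $\alpha(\mathcal K_{J,\lambda})=\alpha(\mathbb R^n)$ for every active pair. ∎
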